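# A SHORT CONVERGENCE PROOF FOR STOCHASTIC APPROXIMATION WITH MIN-MAX ADAPTIVE STEP SIZES

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given for the almost sure convergence of the stochastic approximation (SA) algorithm of Lužanin, Stojkovska and Kresoja, which selects each step size by comparing the current noisy function value with the previous $m$ values. The hypotheses are theirs: growth and descent conditions, adapted step sizes, and i.i.d. function noise with a positive density. The proof covers every $m\ge2$, and an example shows that the statement is false for $m=1$. It consists of one nonnegative supermartingale and one application of the Borel–Cantelli lemma to triples of noise terms. No convergence theorem for SA is invoked.

*Mathematics subject classification:* 90C15, 62L20.

*Key words:* Stochastic approximation, Adaptive step size, Descent direction, Almost sure convergence, Supermartingale.

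## 1. Introduction

The purpose of this paper is to simplify the convergence analysis of an adaptive method for the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is continuously differentiable and bounded below. Let $g=\nabla f$ and let $x^*$ be a zero of $g$. At the iterate $x_k$ the method observes

$$F_k=f_k+\xi_k,\qquad G_k=g(x_k)+\varepsilon_k, \tag{1.2}$$

where $f_k=f(x_k)$ and $\xi_k,\varepsilon_k$ are random errors.

Stochastic approximation (SA) goes back to Robbins and Monro, [10]. Its classical theory requires step sizes $a_k\ge 0$ with

$$\sum_k a_k=\infty,\qquad \sum_k a_k^2<\infty. \tag{1.3}$$

Step sizes that react to sign changes of the increments were introduced by Kesten, [4], and studied further by Delyon and Juditsky, [2], Plakhov and Cruz, [9], and Cruz, [1]. General descent directions were treated by Krejić et al., [5]. Kresoja et al., [7], choose the step size by comparing $F_k$ with the mean of the previous $m$ observations. Lužanin, Stojkovska and Kresoja, [8], compare it with their minimum and maximum. Rules of this kind are also the subject of the thesis [6].

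The main result of [8], Theorem 3.2 there, is that the min-max algorithm converges almost surely (a.s.). The proof in [8], the only one known to us, establishes (1.3) first. It computes order probabilities for the observations, shows by a multiple integral that $m$ consecutive zero steps have positive probability, and deduces that each type of step has positive probability. It then refers to [7] for the recurrence of the nonzero steps. Finally, it applies the convergence theorem of [5], in a version for random step sizes.

We work in the opposite order. The second condition in (1.3) is built into the rule, and it is enough to obtain $f_{k+1}-f_k\to0$. After that, the comparisons in the rule are essentially comparisons of independent noise terms, and the first condition in (1.3) follows at once. The distribution of the step sizes is never needed.

The ingredients have precedents. The supermartingale normalization is that of Gladyshev, [3], and Robbins and Siegmund, [11]. That stability needs only the second condition in (1.3) is also due to Gladyshev, and is emphasized by Vidyasagar, [12]. For rules of Kesten's type, the step counter is compared with a function of the noise alone in [1, Lemma 6], following [9], while the iterates are near the solution. What we add is the observation that the min-max rule requires only small increments, wherever the iterates are, and that one supermartingale can control both the increments and the distance to $x^*$.

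Section 2 fixes the algorithm and the assumptions. Section 3 contains the whole convergence proof, for $m\ge2$. Section 4 gives two complements that the proof does not use: a counterexample for $m=1$, a value which [8] formally allows, and a direct proof of (1.3) for $m\ge 2$ and arbitrary directions that do not anticipate the noise. Section 5 concludes.

## 2. Preliminaries

### 2.1. The Step Size Rule and the Algorithm

Fix $m\in\mathbb N$, $\theta\in(0,1)$, $a>0$, $A\ge0$ and $1/2<\alpha\le1$. For $k\ge1$, let $F_k^{min}$ and $F_k^{max}$ be the least and the greatest of the values $F_{k-j}$, $1\le j\le\min\{k,m\}$. The rule of [8] is

$$a_k=\begin{cases} a\theta^{s_k}, & F_k<F_k^{min},\\ 0, & F_k>F_k^{max},\\ a\,(t_k+1+A)^{-\alpha}, & F_k^{min}\le F_k\le F_k^{max},\end{cases} \tag{2.1}$$

where $s_k$ and $t_k$ are the numbers of occurrences so far of the first and the third case. It does not matter whether iteration $k$ is included in the count. A step of the third kind is called a *backup step*. At $k=0$ there is nothing to compare, and we let $a_0$ be any constant in $[0,a]$.

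**Algorithm 2.1.** ([8, Algorithm 3.1]) Given $x_0\in\mathbb R^n$, repeat for $k=0,1,\dots$

*Step 1.* Take a direction $d_k$ with $G_k^Td_k<0$ a.s.

*Step 2.* Observe $F_k$ and determine $a_k$ as above.

*Step 3.* Put $x_{k+1}=x_k+a_kd_k$.

The first case of (2.1) uses successive terms of a geometric sequence, and the third uses successive terms of $a(j+1+A)^{-\alpha}$. Hence, on every sample path, $0\le a_k\le a$ and

$$\sum_k a_k^2\le a^2\Big(1+\sum_{j\ge0}\theta^{2j}+\sum_{j\ge0}(j+1+A)^{-2\alpha}\Big)<\infty. \tag{2.2}$$

For the same reason, $\sum_ka_k=\infty$ exactly when there are infinitely many backup steps.

### 2.2. Assumptions

Throughout, $\{\mathcal F_k\}$ is a filtration such that

$$x_k\text{ and }a_k\text{ are }\mathcal F_k\text{-measurable for every }k. \tag{2.3}$$

In [8], $\mathcal F_k=\sigma(x_0,\dots,x_k)$, and (2.3) is assumed in the discussion preceding Theorem 3.2. We allow this filtration as well as larger ones, for instance one that also records $F_0,\dots,F_k$.

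The following assumptions are numbered as in [8]. Relations between random variables hold a.s. for every $k$, and $c,c_1,c_2$ are positive constants.

**A1** $\ \beta_\delta:=\inf_{\|x-x^*\|>\delta}(x-x^*)^Tg(x)>0$ for every $\delta>0$.

**A2** $\ \varepsilon_k$ is $\mathcal F_{k+1}$-measurable and square integrable, and $E(\varepsilon_k|\mathcal F_k)=0$.

**A3** $\ \|g(x)\|^2+E(\|\varepsilon_k\|^2|\mathcal F_k)\le c(1+\|x-x^*\|^2)$ for all $x\in\mathbb R^n$.

**A4** $\ (x_k-x^*)^TE(d_k|\mathcal F_k)\le-c_1\|x_k-x^*\|$.

**A5** $\ \|d_k\|\le c_2\|G_k\|$.

The condition on the function noise is

$$\xi_0,\xi_1,\dots\text{ are i.i.d. with a density that is positive almost everywhere on }\mathbb R. \tag{2.4}$$

Section 3 uses two textbook facts, [13]. The first is Doob's theorem: a nonnegative supermartingale converges a.s. to a finite limit. The second is the Borel–Cantelli lemma: if the probabilities of independent events have an infinite sum, then a.s. infinitely many of the events occur.

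## 3. Convergence Analysis

Write

$$r_k=\|x_k-x^*\|,\qquad h_k=-(x_k-x^*)^TE(d_k|\mathcal F_k).$$

We begin with the consequences of (2.2).

**Lemma 3.1.** *Assume (2.3), A3 and A5, and let $h_k\ge0$ a.s. for all $k$. Then, almost surely, $r_k$ has a finite limit, $\sum_ka_kh_k<\infty$, and $f_{k+1}-f_k\to0$.*

*Proof.* Put $K=2cc_2^2$. By A5 and A3,

$$E(\|d_k\|^2|\mathcal F_k)\le2c_2^2\big(\|g(x_k)\|^2+E(\|\varepsilon_k\|^2|\mathcal F_k)\big)\le K(1+r_k^2). \tag{3.1}$$

Since $a_k\le a$, induction shows that all $x_k$ and $d_k$ are square integrable. Hence

$$W_k=1+r_k^2+\sum_{j<k}\big(2a_jh_j+\|x_{j+1}-x_j\|^2\big) \tag{3.2}$$

is integrable and $\mathcal F_k$-measurable, and $W_k\ge1+r_k^2$. Expanding $r_{k+1}^2$ gives

$$W_{k+1}=W_k+2a_k\big((x_k-x^*)^Td_k+h_k\big)+2a_k^2\|d_k\|^2.$$

The middle term has conditional mean zero, by (2.3) and the definition of $h_k$. So (3.1) yields

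$$E(W_{k+1}|\mathcal F_k)\le(1+2Ka_k^2)W_k\le e^{2Ka_k^2}\,W_k.$$

Thus $W_k\exp(-2K\sum_{j<k}a_j^2)$ is a nonnegative supermartingale. By Doob's theorem and (2.2), $W_k$ converges a.s. to a finite limit.

The sum in (3.2) has nonnegative terms and is at most $W_k$, so it converges, and then so does $r_k$. In particular $\sum_ka_kh_k<\infty$, the sequence $\{x_k\}$ is bounded, and $x_{k+1}-x_k\to0$. As $f$ is uniformly continuous on bounded sets, $f_{k+1}-f_k\to0$. □

Once the true function values change slowly, three noise terms can force a backup step.

**Lemma 3.2.** *Let $m\ge2$ and assume (2.4). Then $\sum_ka_k=\infty$ a.s. on the event $\{f_{k+1}-f_k\to0\}$.*

*Proof.* The events

$$B_k=\{\xi_{k-2}+1<\xi_k<\xi_{k-1}-1\},\qquad k=3,6,9,\dots,$$

involve disjoint triples, so by (2.4) they are independent and have the same positive probability. Almost surely, infinitely many of them occur.

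If $f_{k+1}-f_k\to0$, then for all large $k$ both $f_{k-1}$ and $f_{k-2}$ are within $1$ of $f_k$. For such $k$, the event $B_k$ implies

$$F_{k-2}<F_k<F_{k-1},$$

and step $k$ is a backup step because $m\ge2$. So there are infinitely many backup steps, and $\sum_ka_k=\infty$. □

We can now prove Theorem 3.2 of [8]. Assumption A2, which is listed there, is not needed.

**Theorem 3.1.** *Let $m\ge2$, and assume (2.3), (2.4) and A3–A5. Then, for every starting point $x_0$, the iterates of Algorithm 2.1 satisfy $x_k\to x^*$ a.s.*

*Proof.* By A4, $h_k\ge c_1r_k\ge0$. Lemmas 3.1 and 3.2 show that, almost surely,

$$r=\lim_k r_k\text{ exists},\qquad\sum_ka_kh_k<\infty,\qquad\sum_ka_k=\infty. \tag{3.3}$$

The last two relations force $\liminf_kh_k=0$. Since $h_k\ge c_1r_k$, it follows that $r=0$. □

The result for the negative gradient direction, Corollary 3.1 of [8], follows in the same way.

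**Corollary 3.1.** *Let $m\ge2$ and $d_k=-G_k$, and assume (2.3), (2.4) and A1–A3. Then $x_k\to x^*$ a.s. for every $x_0$.*

*Proof.* Here A5 holds with $c_2=1$, and $h_k=(x_k-x^*)^Tg(x_k)\ge0$ by A2 and A1. So (3.3) holds again, and $\liminf_kh_k=0$. If $r>0$, then A1 gives $h_k\ge\beta_{r/2}>0$ for all large $k$, a contradiction. □

**Remark 3.1.** The density in (2.4) served only to give $P(B_k)>0$. If the margin $1$ is replaced by a sufficiently small positive number, the proof applies to any i.i.d. noise whose support has at least three points.

## 4. The Role of the Assumptions

### 4.1. The Case $m=1$

The statements in [8] do not exclude $m=1$, but the lower bound (3.27) in that paper is then zero. The following example shows that the theorem itself fails in this case.

**Example 4.1.** Take $f(x)=\|x\|^2/2$ on $\mathbb R^2$, $x^*=0$, $x_0=(1,0)$, $\varepsilon_k=0$, $d_k=-x_k$, and independent standard normal $\xi_k$. Let $m=1$, $a=a_0=1/4$ and $\theta=1/2$.

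A backup step now requires $\xi_k=F_{k-1}-f_k$. The right side is a function of $\xi_0,\dots,\xi_{k-1}$, so this has probability zero. Hence, almost surely,

$$\sum_ka_k\le\frac14+\frac14\sum_{j\ge0}2^{-j}=\frac34,\qquad r_k=\prod_{j<k}(1-a_j)\ge1-\sum_{j<k}a_j\ge\frac14,$$

and $x_k$ does not converge to $x^*$. Yet $G_k^Td_k<0$, and (2.3), (2.4) and A1–A5 hold with $\mathcal F_k=\sigma(\xi_0,\dots,\xi_k)$, $c=c_2=1$ and $c_1=1/4$.

The theorem also fails if one insists on $\mathcal F_k=\sigma(x_0,\dots,x_k)$. Let $U$ be the image of $(\xi_0,\xi_1,\dots)$ under a Borel isomorphism from $\mathbb R^{\mathbb N}$ onto $[0,1]$, and change only the first direction, to

$$d_0=(3\cos U-4,\ 3\sin U).$$

Then $x_1=\frac34(\cos U,\sin U)$, so all $r_k$, $F_k$ and $a_k$ are unchanged. Every $a_k$ is now a measurable function of $x_1$, which gives (2.3). Since $x_0^Td_0\le-1$ and $\|d_0\|\le7$, the other hypotheses hold with $c_2=7$.

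### 4.2. Step Sizes for Arbitrary Directions

Section 3 proves (1.3) under the hypotheses of the convergence theorem. The intermediate Theorem 3.1 of [8] asserts (1.3) without A1–A5, and we give a direct proof of this too. For this result only, we assume that

$$\xi_k\text{ is independent of }\mathcal H_k=\sigma(x_0,\dots,x_k,\xi_0,\dots,\xi_{k-1})\text{ for every }k. \tag{4.1}$$

This says that the algorithm does not anticipate the noise. It is not listed in [8], although the arguments there treat the noise as independent of the iterates.

We use Lévy's form of the Borel–Cantelli lemma, [13]: if $\{\mathcal G_j\}$ is a filtration and $C_j\in\mathcal G_{j+1}$, then, almost surely, infinitely many $C_j$ occur if and only if $\sum_jP(C_j|\mathcal G_j)=\infty$.

**Theorem 4.1.** *Let $m\ge2$, let $f$ be bounded below, and assume (2.4) and (4.1). Then the step sizes (2.1) satisfy (1.3) a.s.*

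*Proof.* For $k\ge1$, consider the $\mathcal H_{k+2}$-measurable events

$$C_k=\{F_{k-1}-f_k<\min(\xi_k,\xi_{k+1})\},\qquad D_k=C_k\cap\{\xi_{k+1}\le\xi_k\}.$$

Given $\mathcal H_k$, the number $F_{k-1}-f_k$ is fixed and $\xi_k,\xi_{k+1}$ are i.i.d. By symmetry, $P(D_k|\mathcal H_k)=\frac12P(C_k|\mathcal H_k)$. Lévy's lemma, applied to even and to odd $k$ separately, shows that a.s.

$$C_k\text{ occurs infinitely often}\ \Longrightarrow\ D_k\text{ occurs infinitely often}. \tag{4.2}$$

Moreover, $M_k=\min(F_k,F_{k+1})$ is a.s. unbounded above. Indeed, $f$ is bounded below, and for every integer $N$ infinitely many of the independent events $\{\xi_{2j}>N,\ \xi_{2j+1}>N\}$ occur a.s.

Fix a path with these two properties, and suppose that it has finitely many backup steps. Then for large $k$ the inequality $F_k>F_{k-1}$ forces $a_k=0$, and hence $f_{k+1}=f_k$.

Unboundedness gives infinitely many $k$ with $M_{k-1}<M_k$, that is, with $F_{k-1}<\min(F_k,F_{k+1})$. If such a $k$ is large, then $f_{k+1}=f_k$, so $C_k$ occurs. By (4.2), $D_k$ occurs for arbitrarily large $k$. For these $k$ we again have $F_k>F_{k-1}$ and $f_{k+1}=f_k$, and therefore

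$$F_{k-1}<F_{k+1}\le F_k.$$

So step $k+1$ is a backup step, a contradiction. Together with (2.2), this proves (1.3). □

## 5. Conclusions

The convergence theorem of [8] holds for every $m\ge2$ and fails for $m=1$. Its proof reduces to two facts. Under the growth and descent conditions, square summable step sizes make consecutive true function values close. When these values are close, a recurring pattern of three noise terms produces infinitely many backup steps.
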